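# A Sharp Doubly Exponential Threshold for Pure Equilibria in Seller Competition with Platform Pricing and Exponential Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the order and pricing (OP) game of Walunj, Kavitha, Nair and Agarwal. In it, $N$ sellers offer commissions, a platform ranks and prices $M$ of their items, and a customer who rejects an item moves on with probability $\gamma$. Those authors solve a small-$\gamma$ limit of the game, where equal sellers have a pure equilibrium and unequal sellers cycle. We determine how far the absence of pure equilibria extends to the exact game, for exponential demand, positive production costs and $N>M\ge2$.

A seller's strength is its stand-alone price minus its cost, and is assumed positive. We ask how many times stronger than the runner-up the strongest seller must be, for pure $\epsilon$-equilibria to exist for every $\epsilon>0$. For fixed $M$ and $\gamma\to0$, the infimum of this ratio over all such markets is
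$$(1+o(1))\,(e/\gamma)^{2^M-2}.$$
Uniformly over $M$ and $\gamma\in(0,1]$, it is $(e/\gamma)^{\Theta(2^M)}$. We prove the lower bound and construct matching markets. In particular, at every $\gamma>0$, identical sellers have no pure equilibrium, while some very unequal sellers do. At such equilibria the platform can earn an arbitrarily large multiple of its revenue at any undominated profile of the limit game.

## 1. Introduction

Sellers on an online marketplace compete for the top of a recommendation list, and one way to compete is to offer a larger commission. Walunj et al. [1] model this as a Stackelberg game with sellers as leaders, in two versions:

1. *Order and pricing (OP) game:* the platform chooses both the menu and the prices.
2. *Order at set-prices (OS) game:* prices are fixed beforehand, and the platform chooses only the menu.

They approximate both by one limit game for small $\gamma$. Under exponential demand, this limit game is exactly the OS game. There they find a Bertrand-type equilibrium for equal sellers and an equilibrium cycle for unequal sellers [1, Theorems 2 and 3]. Their simulations show cycles in the exact OP game as well, even at $\gamma=0.7$. It is natural to ask whether their conclusions can be proved for the exact game.

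The OP game has an incentive that the limit discards. A platform that earns little from an item overprices it, so as to pass customers on to later items. A higher commission reduces this distortion, so a seller may willingly pay more than its rank requires. We determine how unequal the sellers must be before this incentive can sustain a pure equilibrium. Our contributions, all for exponential demand, positive costs and $N>M\ge 2$, are as follows.

- *A doubly exponential lower bound.* For every $\gamma\in(0,1]$, pure $\epsilon$-equilibria fail to exist for small $\epsilon$, unless the ratio of the two largest strengths is doubly exponential in $M$ (Theorem 1). With $\gamma=0.1$ and $M=10$, the ratio must exceed $10^{1399}$.

- *Matching examples.* For every $\gamma$ and $M$, we construct markets with distinct strengths whose OP game has pure $\epsilon$-equilibria for all $\epsilon>0$, although the limit game does not. A variant has an exact Nash equilibrium (Theorem 2). The two theorems agree on the exponent $2^M-2$ and, as $\gamma\to0$, on the base $e/\gamma$ (Corollary 3).

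- *No uniform approximation of outcomes.* At any fixed $\gamma>0$, the platform's equilibrium revenue in the OP game can exceed its revenue in the limit game by an arbitrary factor (Corollary 4).

### Literature review

The closest work is [1], from which we take the model and the dynamic programming treatment of the platform. Its solution concept refines the equilibrium cycle of [2]. Its evidence on equilibria of the exact OP game is numerical. Our proofs do not use its equilibrium theorems.

The cascade click model entered auction theory through [3, 4]. Pricing under cascade models is studied in [5, 6], without strategic sellers, and the price recursion in Lemma 1 is of the kind used there. The ordering part of that lemma is an exchange argument, in the spirit of order selection in optimal stopping [7].

The limit game is a generalized first-price position auction. Its bidding cycles and lack of pure equilibria are classical [8, 9], and we use the standard argument for this in Theorem 2. Commission competition for prominence likewise leads to mixed equilibria in [10, 11]. Pure equilibria can be restored by richer bids [12], or by random quality scores, as shown by Ostrovsky and Skrzypacz [13]. In the OP game, bids are scalar and scores are deterministic, and the stabilizing force comes from the platform's prices. We know of no earlier bound on the heterogeneity that this force requires.

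Section 2 describes the model and Section 3 solves the platform's problem. Section 4 gives the lower bound, Section 5 gives the examples, and Section 6 concludes. Proofs are in the appendices.

## 2. Problem description

### 2.1 Platform-seller interaction

Fix $N>M\ge2$ and $\gamma\in(0,1]$. Seller $a$ has price sensitivity $\alpha_a>0$ and production cost $c_a>0$, and offers a commission $\delta_a\in[0,1]$. Define
$$m_a:=1/\alpha_a,\qquad s_a:=m_a-c_a,\qquad w_a:=\delta_a m_a\in[0,m_a].$$
We call $w_a$ the *bid* and $s_a$ the *strength* of seller $a$. A *market* is a list $(m_a,c_a)_{a\le N}$ in which all costs and strengths are positive. In [1], strength is recorded as $\eta_a=s_a/m_a$. We use $s_a$ because it has the same units as the bids by which the platform ranks.

### 2.2 Customer behaviour

The customer scans an ordered menu of $M$ items. At item $a$ with price $p$, she buys and stops with probability $e^{-\alpha_ap}$. Otherwise she continues with probability $\gamma$. A sale gives $\delta_ap$ to the platform and $(1-\delta_a)p-c_a$ to the seller.

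### 2.3 Game formulations

The sellers bid simultaneously. In the OP game, the platform then chooses the menu and prices in $[0,p^{\max}]$ to maximize its expected revenue, and breaks ties uniformly. As in [1], the cap is large; $p^{\max}\ge M\max_am_a$ suffices. The price of a displayed zero bidder does not affect the optimal revenue, and we set it to $m_a$.

In the OS game, item $a$ has price $m_a$ and sellers are ranked by bid. Position $k$ pays $\tilde\gamma^{k-1}(s_a-w_a)/e$, where $\tilde\gamma=\gamma(1-1/e)$ [1, Section 6].

**Definition 1.** A game *can settle* if it has a pure $\epsilon$-Nash equilibrium for every $\epsilon>0$.

A game with an exact pure equilibrium can settle. If a game cannot settle, there is an $\epsilon_0>0$, depending on the market, such that at every profile some seller can gain more than $\epsilon_0$.

**Definition 2.** The *dominance ratio* $\rho\ge1$ of a market is its largest strength divided by its second largest. The *threshold* $\rho^*=\rho^*(N,M,\gamma)$ is the infimum of $\rho$ over markets whose OP game can settle.

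## 3. Platform optimization: OP game

For $x\ge0$, let
$$b(x):=e^{-1-x},\qquad \phi(x):=(1+x)e^{-x}.$$
Both functions decrease, and $(1+x)b(x)=\phi(x)/e\le1/e$. The function $x+b(x)$ increases from the value $1/e$. Write $z_1\ge\dots\ge z_N$ for the sorted bids.

**Lemma 1 (Optimal policy).** *The optimal menus are those that display the $M$ highest bids in non-increasing order. Set $v_{M+1}=0$ and, for $k\le M$,*
$$x_k=\frac{\gamma v_{k+1}}{z_k},\qquad v_k=z_k\big(x_k+b(x_k)\big),\qquad r_k=\prod_{j<k}\gamma\big(1-b(x_j)\big), \tag{1}$$
*with $x_k=0$ if $z_k=0$. The platform earns $v_1$. Seller $a$ in position $k$ is priced at $m_a(1+x_k)$ and earns*
$$u_a(k)=\frac{r_k\,\phi(x_k)}{e}\,P_a(k),\qquad P_a(k):=m_a-z_k-\frac{c_a}{1+x_k}. \tag{2}$$
*Moreover $x_k\le (M-1)/e$, and $v_k>v_{k+1}$ whenever $z_k>0$.*

Thus the menu does not depend on $\gamma$, as was observed numerically in [1]. We call $x_k$ the *markup* at position $k$, and set $u_a(k)=0$ for $k>M$.

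A seller's bid also changes the prices above it, and hence the probability $r_k$ that it is reached. With $z_1,\dots,z_{k-1}$ fixed, $r_k$ is a function of $v_k$. Let $T_k:=d\log r_k/dv_k$, so that $T_1=0$.

**Lemma 2 (Effect on earlier prices).** *Let $z_M>0$ and $2\le k\le M$.*

1. *We have $0\le T_k\le1.6\gamma/z_{k-1}$.*
2. *If $x_j\le x_{k-1}$ for all $j<k$, then $T_k\le\gamma(7+x_{k-1})/(12z_{k-1})$.*
3. *If $z_{j-1}\ge2z_j$ for $2\le j<k$, then $T_k$ is non-increasing in $v_k$.*

The elasticity of $r_k\phi(x_k)$ with respect to $z_k$ is
$$D_k:=\frac{x_k^2}{1+x_k}+\frac{z_kT_k\,\phi(x_k)}{e}. \tag{3}$$
Also $dP_a(k)/dz_k=-1-c_ax_k/\big(z_k(1+x_k)^2\big)$. So the bid of seller $a$ in position $k$ is a stationary point of its payoff exactly when
$$P_a(k)\,D_k=z_k+\frac{c_ax_k}{(1+x_k)^2}. \tag{4}$$

## 4. Exact seller game: a lower bound on dominance

Define
$$L:=\frac e\gamma\cdot\frac{1-1.1\gamma}{1+\gamma/3},\qquad H:=\frac e\gamma\,(1+\gamma).$$

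**Theorem 1 (Lower bound).** *Let $\gamma\in(0,1]$ and $N>M\ge2$. If the OP game of a market can settle, then:*

1. *$\rho\ge(1-0.86\gamma)\,(1+e/\gamma+e^2/\gamma^2)>1.55$;*
2. *$\rho\ge L^{2^M-2}$, provided $\gamma<10/11$;*
3. *$\rho\ge(e/\gamma)^{\kappa2^M}$, where $\kappa>0$ is an absolute constant.*

The proof is in Appendix B, and the idea is simplest for small $\gamma$. At equilibrium the displayed bids must be distinct, so each of the first $M-1$ sellers satisfies (4). This requires a strength of at least about $z_k/x_k^2$. Such a seller would overtake its predecessor unless $z_{k-1}$ is about as large as that strength. Hence
$$x_{k-1}\approx\frac\gamma e\cdot\frac{z_k}{z_{k-1}}\lesssim\frac\gamma e\,x_k^2 .$$
The markup is therefore squared at each step up the menu. For $\gamma$ near one, the second term of (3) competes with the gain from overtaking, and most of the work goes into controlling it.

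By part 1, identical sellers with positive costs have no pure equilibrium in the OP game. So the Bertrand-type equilibrium of [1, Theorem 2(i)] does not survive exactly at any $\gamma>0$.

Part 1 also covers the market used for the exact OP simulations of [1, Section 7.4]. That market has $\rho\approx2.23$, while the bound exceeds $7.9$ for all $\gamma\le0.7$. Its lack of a pure equilibrium is thus a property of the exact game.

## 5. Very unequal sellers: pure equilibria

The next theorem shows that the lower bound cannot be substantially improved. The proofs for this section are in Appendix C.

**Theorem 2 (Construction).** *Let $\gamma\in(0,1]$ and $N>M\ge2$. There are markets of each of the following kinds, with $\eta_1>\dots>\eta_N>0$ and*
$$\rho\le(1+\gamma)^3H^{2^M-2}. \tag{5}$$

1. *The strengths are distinct, the OP game can settle, and the OS game cannot.*
2. *The strengths are distinct except that $s_M=s_{M+1}$, and the OP game has an exact pure Nash equilibrium.*

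Theorems 1 and 2 together determine the threshold.

**Corollary 3 (Sharp threshold).** *Uniformly over $N>M\ge2$ and $\gamma\in(0,1]$,*
$$\log\rho^*=\Theta\big(2^M\log(e/\gamma)\big).$$
*As $\gamma\to0$, uniformly in $N$ and $M$,*
$$(\rho^*)^{1/(2^M-2)}=e/\gamma+O(1).$$
*In particular, $\rho^*\sim(e/\gamma)^{2^M-2}$ for each fixed $M$.*

For example, with $\gamma=0.1$ and $M=3$, the threshold lies between $1.6\times10^8$ and $9.6\times10^8$.

In the limit game, the strongest seller never needs to bid beyond the reach of its rivals, a feature that [1] compares with second-price auctions. The same construction shows that this feature can fail by any factor in the exact game.

**Corollary 4 (Unbounded revenue gap).** *Fix $\gamma\in(0,1]$, $N>M\ge2$ and $K>0$. There are markets of both kinds in Theorem 2, not subject to (5), with the following property. At the constructed OP equilibria, the platform earns more than $K$ times its revenue at any OS profile in which no bid is strictly dominated.*

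## 6. Conclusions

For exponential demand and positive costs, the absence of pure equilibria extends from the limit game of [1] to the exact OP game at every exploration probability. It holds for all dominance ratios below a doubly exponential threshold, and it cannot be extended to all markets. For long menus the threshold is far beyond any plausible market, which supports the view in [1] that a cyclic solution concept is needed.

Our results concern the existence of rest points. They do not identify the set in which commissions oscillate below the threshold, and they do not cover other demand curves.

## Appendix A. Proofs related to Section 3

**Proof of Lemma 1.** First ignore the price cap. Suppose an item with bid $w>0$ is priced at $t/\alpha$, and the rest of the menu is worth $v\ge0$. The platform obtains $wte^{-t}+\gamma v(1-e^{-t})$. The unique maximizer is $t=1+x$ with $x=\gamma v/w$. The maximum and its derivatives are
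$$F(w,v)=\gamma v+w\,b(x),\qquad \partial_wF=\phi(x)/e>0,\qquad\partial_vF=\gamma(1-b(x))>0. \tag{A.1}$$
This gives (1) and (2) for any fixed order of positive bids.

We claim that
$$F(w,F(w',v))>F(w',F(w,v))\qquad\text{for } w>w'>0,\ v\ge0. \tag{A.2}$$
Put $A=\gamma v$, $g=w\,b(A/w)$, $g'=w'b(A/w')$, $f=A+g$ and $f'=A+g'$. Then $f>f'$. The difference of the two sides of (A.2) is $\Phi(\gamma)$, where
$$\Phi(t)=tf'+w\,b(tf'/w)-tf-w'\,b(tf/w').$$
Since $f'/w<f/w'$, we have
$$\frac{d\Phi}{dt}=f'\big(1-b(tf'/w)\big)-f\big(1-b(tf/w')\big)<0.$$
So it suffices to show $\Phi(1)>0$.

Let $\lambda=w/w'$, $x=A/w$, $B=b(x)$ and $\psi(t)=(1-e^{-t})/t$. Then
$$\Phi(1)=g'(1-e^{-g/w'})-g(1-e^{-g'/w})=\frac{gg'}{w}\left[\frac{1-e^{-\lambda B}}{B}-\psi\!\left(\frac{b(\lambda x)}{\lambda}\right)\right].$$
The first term in the bracket exceeds $\psi(B)$ by
$$\int_1^\lambda e^{-tB}dt\ge e^{-2/e}\big(\min\{\lambda,2\}-1\big)\ge e^{-2/e}(1-1/\lambda).$$
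The function $\psi$ is $\frac12$-Lipschitz, and
$$0\le B-\frac{b(\lambda x)}\lambda=\int_1^\lambda\frac{(1+tx)\,b(tx)}{t^2}\,dt\le\frac{1-1/\lambda}{e}.$$
So the bracket is at least $(1-1/\lambda)\big(e^{-2/e}-1/(2e)\big)>0$, which proves (A.2).

By (A.1) and (A.2), the best sequences of at most $M$ positive bids take as many of the highest bids as possible, in sorted order. A zero bidder earns the platform nothing and ends the search with positive probability. Hence it is never shown ahead of, or in place of, a positive bidder.

In the sorted menu, $v_{k+1}\le(M-k)z_k/e$, so $x_k\le(M-1)/e$. The cap therefore does not bind there, and it can only lower the value of other menus. Finally, $v_k>v_{k+1}$ holds at the last positive bid. It extends upwards because $v_k=F(z_k,v_{k+1})>F(z_{k+1},v_{k+2})=v_{k+1}$. ∎

**Proof of Lemma 2.** Write $b_j=b(x_j)$. By (1) and (A.1),
$$T_{j+1}=\frac{\gamma}{z_j}\cdot\frac{b_j}{1-b_j}+\gamma(1-b_j)T_j. \tag{A.3}$$

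*Part 1.* We have $1/(1-b_j)\le e/(e-1)<1.6$. If $0\le T_j\le1.6\gamma/z_j$, then (A.3) gives $0\le T_{j+1}\le1.6\gamma/z_j\le1.6\gamma/z_{j+1}$. The claim follows by induction from $T_1=0$.

*Part 2.* Let $E_j=v_jT_j$. Multiplying (A.3) by $v_{j+1}$ gives
$$E_{j+1}=(1-\omega_j)\,x_jh(x_j)+\omega_jE_j,$$
where
$$\omega_j=\frac{x_j(1-b_j)}{x_j+b_j}\in[0,1],\qquad h(x)=\frac1{1-b(x)}-\frac1{1+x}.$$
With $t=(1+x)/2$, the standard inequality $\coth t-1/t\le t/3$ gives
$$h(x)=\tfrac12+\tfrac12(\coth t-1/t)\le(7+x)/12.$$
Since $E_1=0$, induction yields $E_k\le x_{k-1}(7+x_{k-1})/12$. Now divide by $v_k=x_{k-1}z_{k-1}/\gamma$.

*Part 3.* Differentiating (A.3),
$$\frac{dT_{j+1}}{dv_{j+1}}=\frac{\gamma^2b_j}{z_j^2}\left(z_jT_j-\frac1{(1-b_j)^2}\right)+\gamma^2(1-b_j)^2\frac{dT_j}{dv_j}.$$
For $j<k$, part 1 and the hypothesis give $z_jT_j\le0.8$. The claim follows by induction. ∎

## Appendix B. Proofs related to Section 4

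We begin with an inequality that compares the gain from overtaking with the elasticity (3). For $x\ge0$ and $\lambda\ge1$, define
$$y=\frac{\gamma(x+b(x))}{\lambda},\qquad \hat x=\gamma\Big(\frac x\lambda+b\Big(\frac x\lambda\Big)\Big),$$
$$Q=\gamma(1-b(y))\frac{\phi(x)}{\phi(\hat x)},\qquad \bar D=\frac{x^2}{1+x}+\frac{\gamma\,\phi(x)(7+y)}{12e\lambda}.$$
When $x=x_k$ and $\lambda=z_{k-1}/z_k$, we have $y=x_{k-1}$. In that case $\hat x$ is the markup that the seller in position $k$ would receive after just overtaking its predecessor. Note that
$$\max\{y,\gamma/e\}\le\hat x\le x+b(x). \tag{B.1}$$

**Lemma 3.** *If $y\ge x$, then $(\lambda-1)\bar D<1-Q$.*

**Proof.** Replacing $(\gamma,\lambda)$ by $(1,\lambda/\gamma)$ leaves $y$ unchanged, and does not decrease $\hat x$, $Q$ or $(\lambda-1)\bar D$. So assume $\gamma=1$.

Write $b=b(x)$ and $u=1-1/\lambda$. Since $x\le y\le x+b$, we have $y=x+(1-t)b$ for some $t\in[0,1]$. Then
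$$u=\frac{tb}{x+b},\qquad\lambda-1=\frac{tb}{y},\qquad\hat x-x=(1-t)b+b\,(e^{ux}-1+u).$$
Because $bx\le e^{-2}$, we have $ux\le\sqrt{bx}/2\le1/(2e)$. Hence $e^{ux}-1\le1.1ux$.

Next, $-(\log\phi)'(\xi)=\xi/(1+\xi)$ and $x\le\hat x\le x+b$. Thus $\phi(\hat x)/\phi(x)\ge1-A_1$, where
$$A_1:=(\hat x-x)\frac{x+b}{1+x+b}\le b\left[(1-t)\frac{x+b}{1+x+b}+t\,\frac{b(1+1.1x)}{1+x}\right].$$
Using $x\le y\le x+b$ again,
$$A_2:=(\lambda-1)\bar D\le tb\left[\frac x{1+x}+\frac{(1+x)\,b\,(7+x+b)}{12(x+b)}\right].$$
Also $b(y)=b\,e^{-(1-t)b}\ge b\,(1-(1-t)b)$. Combining these three bounds,
$$\frac{b(y)-A_1-A_2}{b}\ge(1-t)\left[\frac1{1+x+b}-b\right]+\frac t{1+x}\left[1-b(1+1.1x)-\frac{7(1+x)^2b}{12(x+b)}-\frac{(1+x)^2b}{12}\right].$$

The first bracket is positive, since $b(1+x+b)\le e^{-1}+e^{-2}<1$. For the second bracket we use three facts:

- $b(1+1.1x)\le1.1e^{-12/11}<0.370$, with the maximum at $x=1/11$;
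- $(1+x)^2b\le x+b$, because $(2+x)b\le2/e<1$;
- $(1+x)^2b/12\le1/(3e^2)<0.046$, with the maximum at $x=1$.

Since $0.370+7/12+0.046<1$, the second bracket is positive too. Therefore $A_1+A_2<b(y)<1$, and
$$(1-A_2)\frac{\phi(\hat x)}{\phi(x)}\ge1-A_1-A_2>1-b(y).$$
This says $1-A_2>Q$. ∎

**Lemma 4 (Ties).** *If $i<k\le M$ and $z_i=z_k$, then $u_a(k)<\max\{u_a(i),0\}$ for every seller $a$.*

**Proof.** It suffices to show that if $z_{k-1}=z_k$ and $u_a(k)\ge0$, then $u_a(k-1)>u_a(k)$.

If the common bid is zero, this follows from $r_k<r_{k-1}$ and $s_a>0$. Otherwise $v_k>v_{k+1}$ gives $x_{k-1}>x_k$. Since $c_a>0$, we get $P_a(k-1)>P_a(k)\ge0$. Lemma 3 with $\lambda=1$ gives $Q<1$, that is, $r_k\phi(x_k)<r_{k-1}\phi(x_{k-1})$. Now use (2). ∎

**Proof of Theorem 1.**

*Step 1: displayed bids stay away from zero.* Let $\sigma=\min_as_a$. By Lemma 1, a displayed seller bidding at most $\sigma/2$ earns at least $\epsilon_1:=(\gamma/2)^Me^{-1-M}\sigma/2$.

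Consider a profile with $z_M\le\sigma/3$. Some seller $a$ is off the menu with probability at least $1/N$, and so $w_a\le z_M$. Bidding slightly above $z_M$ guarantees it a position.

- If $w_a<z_M$, this gains at least $\epsilon_1$.
- If $w_a=z_M$, let $i$ be the first position with that bid. By Lemma 4, seller $a$ currently earns at most $(1-1/N)u_a(i)$. The deviation earns arbitrarily close to $u_a(i)\ge\epsilon_1$.

Hence every $\epsilon$-equilibrium with $\epsilon<\epsilon_1/N$ has $z_M>\sigma/3$.

*Step 2: a limit profile with distinct displayed bids.* Take $\epsilon_n$-equilibria with $\epsilon_n\to0$. Pass to a subsequence along which the bids converge, and so does the probability that seller $a$ has rank $k$, for all $a$ and $k$. Call the limiting probabilities $\pi_a(k)$.

From now on, all quantities refer to the limit bids, for which $z_M>0$. The payoff of seller $a$ converges to
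$$\bar U_a=\sum_k\pi_a(k)\,u_a(k),$$
where $\pi_a$ is supported on ranks with $z_k=w_a$. Two properties follow.

- $\bar U_a\ge0$, because a zero bid never loses money.
- $\bar U_a$ is at least the payoff, against the limit bids, of any feasible bid above $z_M$ that ties with no rival. This is because payoffs are continuous at such a deviation.

Suppose $z_i=z_{i+1}$ for some $i<M$, and take the least such $i$. Choose $a$ with $\pi_a(i+1)>0$. Lemma 4 gives $\bar U_a<\max\{u_a(i),0\}$, so $u_a(i)>\bar U_a\ge0$. Then $m_a>z_i$, and bids slightly above $z_i$ earn arbitrarily close to $u_a(i)$. This is a contradiction.

Thus $z_1>\dots>z_M>0$. For $k<M$, call the unique seller with limit bid $z_k$ seller $k$.

*Step 3: two incentive constraints.* For $k<M$, we have $\bar U_k=u_k(k)\ge0$, so $z_k<m_k$. The bid $z_k$ is therefore an interior local maximizer. Since $D_k>0$, equation (4) gives
$$P_k(k)>0,\qquad P_k(k)D_k\ge z_k. \tag{B.2}$$

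Now let $2\le k\le M$, and let $a$ be a seller with limit bid $z_k$ and $P:=P_a(k)>0$. Then $\bar U_a\le u_a(k)$. Put $x=x_k$ and $\lambda=z_{k-1}/z_k$. We claim that
$$\hat x\ge x\quad\Longrightarrow\quad P(1-Q)\le(\lambda-1)z_k. \tag{B.3}$$

This is clear if $P\le(\lambda-1)z_k$. Otherwise $m_a>z_{k-1}$, so seller $a$ can bid just above $z_{k-1}$. As that bid decreases to $z_{k-1}$, its markup tends to $\hat x$. The value $v_{k-1}$ has risen, so by Lemma 2 the seller is reached with probability at least $r_{k-1}$. Since $\hat x\ge x$, its new factor $P_a$ is in the limit at least $P-(\lambda-1)z_k$. Step 2 then gives
$$r_{k-1}\,\phi(\hat x)\big(P-(\lambda-1)z_k\big)\le r_{k-1}\,\gamma(1-b(y))\,\phi(x)\,P,$$
which is (B.3).

*Step 4: markups increase down the menu.* We show by induction that $x_1<\dots<x_{M-1}$. Let $2\le k<M$, and assume $x_1<\dots<x_{k-1}$. Part 2 of Lemma 2 gives $D_k\le\bar D$. So, whenever $\hat x\ge x$, (B.2) and (B.3) imply
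$$1-Q\le(\lambda-1)\bar D. \tag{B.4}$$
If $x_{k-1}\ge x_k$, then $\hat x\ge y\ge x$, and (B.4) contradicts Lemma 3. This completes the induction.

Since $x_{M-1}=\gamma z_M/(ez_{M-1})$ and $x_M=0$, every markup is at most $\gamma/e$. By (B.1), $\hat x\ge x$ then always holds. Hence the conclusion of (B.3) holds for $2\le k\le M$, and (B.4) holds for $2\le k<M$.

Moreover $\hat x\le1/e+b(1/e)<0.623$, so
$$Q\le\gamma\,\frac{1-b(1/e)}{\phi(0.623)}\le\gamma\,\frac{0.746}{0.870}<0.86\gamma. \tag{B.5}$$

*Step 5: proof of part 1.* Put $X_k=1/x_k$ for $k<M$. For seller 1 we have $D_1=x_1^2/(1+x_1)$. Solving (4) gives
$$s_1=z_1(1+X_1+X_1^2)+c_1(X_1-1)\ge z_1(1+X_1+X_1^2).$$

We claim that every other seller has $s_a\le z_1/(1-0.86\gamma)$. This is clear if $s_a\le z_M$. If $s_a>z_M$, then bidding just above $z_M$ earns a positive amount. So $\bar U_a>0$, the seller has limit bid $z_k$ for some $2\le k\le M$, and $P_a(k)>0$. By (B.3) and (B.5),
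$$s_a-z_k\le P_a(k)\le\frac{z_{k-1}-z_k}{1-0.86\gamma},$$
which proves the claim. Therefore
$$\rho\ge(1-0.86\gamma)(1+X_1+X_1^2). \tag{B.6}$$
Part 1 follows from $X_1\ge e/\gamma$. The resulting bound decreases in $\gamma$ and exceeds $1.55$ at $\gamma=1$.

*Step 6: proof of part 2.* Let $2\le k<M$. Since $(7+y)/(12e)<0.23$, (B.4) and (B.5) give
$$\lambda\,\frac{x^2}{1+x}\ge1-1.1\gamma.$$
For $x\le\gamma/e$, we also have
$$e\,(x+b(x))\le1+(e-1)x+\frac{x^2}2\le(1+x)(1+0.903x)\le(1+x)(1+\gamma/3).$$
Substituting both into $y=\gamma(x+b(x))/\lambda$ gives $X_{k-1}\ge LX_k^2$.

Starting from $X_{M-1}\ge e/\gamma$, we obtain $LX_1\ge(Le/\gamma)^{2^{M-2}}$. By (B.6) and $L\le(1-0.86\gamma)e/\gamma$,
$$\rho\ge(1-0.86\gamma)\,L^{2^{M-1}-2}\,(e/\gamma)^{2^{M-1}}\ge L^{2^M-2}.$$

*Step 7: proof of part 3.* For $\gamma\le1/2$, we have $L\ge0.385\,e/\gamma\ge(e/\gamma)^{2/5}$, and part 2 suffices.

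Let $\gamma\in[1/2,1]$. Since $X_1\ge e$, (B.6) gives $\rho\ge0.14(1+X_1+X_1^2)\ge X_1^{2/5}$. It is therefore enough to bound $\log X_1$ below by an absolute constant times $2^M$.

Put $u=1/\lambda$. The quantities $y$, $\hat x$ and $Q$ extend continuously to the box $(\gamma,x,u)\in[\frac12,1]\times[0,\frac1e]\times[0,1]$. Inequality (B.4) becomes
$$(1-u)\frac{x^2}{1+x}\ge u\,G,\qquad G:=1-Q-(1-u)\frac{\gamma\phi(x)(7+y)}{12e}.$$
Let $S$ be the compact subset of the box where this holds. At every point of $S$ with $x>0$, we have $y<x$. This follows from Lemma 3 if $u>0$, and from $y=0$ if $u=0$. Consequently $u\le2ex$ at these points.

At $x=u=0$,
$$G\ge1-\frac{1-1/e}{\phi(1/e)}-\frac7{12e}>0.11.$$
By uniform continuity, there is an absolute $\xi\in(0,1/20]$ such that $G\ge0.1$ on $S\cap\{0<x\le\xi\}$. On this set, $y\le u\le10x^2$. On the compact set $S\cap\{x\ge\xi\}$, we have $y\le qx$ for an absolute $q<1$.

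Now follow the decreasing sequence $x_{M-1},x_{M-2},\dots,x_1$. After an absolute number $J$ of steps, it is at most $\xi$. From then on, $10x_k\le1/2$ and $10x_{k-1}\le(10x_k)^2$. Hence $X_1\ge2^{2^{M-2-J}}$ when $M\ge J+2$. For the finitely many smaller $M$, use $X_1\ge e$. ∎

## Appendix C. Proofs related to Section 5

**Proof of Theorem 2.** We choose the bids first, and then choose sellers for whom they are optimal.

*Step 1: the bids.* Set
$$z_M=1,\qquad z_{M-1}=1+\gamma,\qquad z_{k-1}=(1+\gamma)X_k^2\,z_k\quad(k=M-1,\dots,2), \tag{C.1}$$
where $X_k=1/x_k$. This is well defined, because $x_k$ depends only on $z_k,\dots,z_M$.

We have $X_{M-1}=H$, and (1) gives
$$X_{k-1}=\frac{(1+\gamma)X_k^2}{\gamma\,(x_k+b(x_k))}.$$
By induction, $X_k^2\le X_{k-1}\le HX_k^2$. Hence, for $k<M$,
$$x_k\le\frac1H\le\frac1{2e},\qquad 1+X_k+X_k^2<(1+\gamma)X_k^2,\qquad X_1\le H^{2^{M-1}-1}. \tag{C.2}$$
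The middle inequality holds because $\gamma X_k\ge e$. By (3) and part 1 of Lemma 2,
$$\frac{x_k^2}{1+x_k}\le D_k\le x_k^2\,\frac{1+1.6\gamma}{1+\gamma}<0.044. \tag{C.3}$$

*Step 2: sellers $1,\dots,M-1$ at zero cost.* Temporarily give seller $k<M$ zero cost and the parameter
$$m_k^0=z_k(1+1/D_k),$$
so that (4) holds. We show that $z_k$ is its unique best bid, whatever bids in $[0,1]$ the sellers $M+1,\dots,N$ make.

*Higher positions are infeasible.* For $k\ge2$, (C.1)–(C.3) give
$$m_k^0\le z_k(1+X_k+X_k^2)<z_{k-1}. \tag{C.4}$$

*Within position $k$, the payoff is strictly log-concave.* For a bid $z\in[z_{k+1},m_k^0)$, put $x=\gamma v_{k+1}/z$. Then $dv_k/dz=\phi(x)/e$ and $d^2v_k/dz^2=x^2b(x)/z$. The second derivative of the logarithm of the payoff is
$$\frac{dT_k}{dv_k}\Big(\frac{\phi(x)}e\Big)^2+\frac{T_kx^2b(x)}{z}-\frac{x^2(3+2x)}{z^2(1+x)^2}-\frac1{(m_k^0-z)^2}.$$
By Lemma 2 (or $T_1=0$), the first term is non-positive and $T_k\le1.6/z$. The second term is thus at most $0.6x^2/(z^2(1+x))$, and is outweighed by the third. So the expression is negative, and the stationary point $z_k$ is the unique maximizer in this position.

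*Lower positions are worse.* Suppose the seller bids at most $z_{k+1}$ and is placed below position $k$. Lowering a bid weakly lowers every $v_j$, and hence also $r_k$. Position $k$ now holds the bid $z_{k+1}$, with markup at most
$$\gamma v_{k+1}/z_{k+1}\le x_{k+1}+b(x_{k+1})<0.63.$$
Here and in the rest of this step, $v_{k+1}$, $x_{k+1}$ and $r_k$ denote the values before the deviation. The deviator is reached with probability at most $r_k(1-b(0.63))<0.81r_k$, and earns at most $0.81\,r_km_k^0/e$. By (C.2) and (C.3), its payoff at $z_k$ is
$$\frac{r_km_k^0}{e}\cdot\frac{\phi(x_k)}{1+D_k}>0.94\,\frac{r_km_k^0}{e}.$$
A tie gives a mixture of the payoffs already considered, and leaving the menu gives zero.

*Step 3: positive costs.* Give seller $k<M$ a small cost $c_k>0$, and define $m_k$ by (4). Then $m_k\to m_k^0$ as $c_k\to0$, and $z_k$ remains stationary.

Fix $\bar m>m_k^0$, with $\bar m<z_{k-1}$ if $k\ge2$. On $[z_{k+1},\bar m]$, the position-$k$ payoff converges in $C^2$ to the zero-cost payoff. The latter has its unique maximum at the interior point $z_k$, with negative second derivative there. So $z_k$ remains the unique maximizer for all small $c_k$. The strict inequalities for the other positions also persist.

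Given the bids, a seller's payoff depends only on its own parameters. We may therefore choose the costs separately.

*Step 4: the remaining sellers.* Set $s_{M+1}=1$. Set $s_M=1+\gamma/2$ for part 1, and $s_M=1$ for part 2. Take costs small enough that $m_M,m_{M+1}<1+\gamma$, and in part 1 also $m_{M+1}<s_M$. Neither of these sellers can rise above position $M$.

Give any further sellers decreasing strengths with $m_a<1/2$, and let them bid zero. They cannot enter the menu. All costs may be arbitrarily small, so we can arrange $\eta_1>\dots>\eta_N$. By (C.4), the strengths then decrease strictly, apart from the tie in part 2.

For part 2, let sellers $M$ and $M+1$ both bid $1$. Each earns zero. Each would lose money by bidding more, and would leave the menu by bidding less. With Steps 2 and 3, this is an exact Nash equilibrium.

For part 1, let seller $M$ bid $1$ and seller $M+1$ bid $1-\zeta$, where $0<\zeta<1/2$. Seller $M+1$ cannot earn a positive amount. In position $M$, seller $M$ earns $r_M(s_M-z)/e$ from a bid $z\ge1-\zeta$. The derivative has the sign of $(s_M-z)T_M/e-1$, which is negative by Lemma 2. So seller $M$ can gain only by lowering its bid within $[1-\zeta,1]$, and this gain tends to zero with $\zeta$. Hence the OP game can settle.

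*Step 5: the dominance ratio.* By (C.2), $m_1^0<(1+\gamma)X_1^2z_1$. If $M\ge3$, then (C.1) and (C.3) give $m_2^0>z_2/D_2\ge z_1/(1+1.6\gamma)$. If $M=2$, then $s_2\ge1=z_1/(1+\gamma)$. For small costs, therefore,
$$\rho\le(1+\gamma)(1+1.6\gamma)X_1^2\le(1+\gamma)^3H^{2^M-2}.$$

*Step 6: the OS game in part 1 cannot settle.* This is the usual first-price argument. Each of sellers $1,\dots,M$ can secure a fixed positive payoff by bidding between $m_{M+1}$ and $s_M$. So in an $\epsilon$-equilibrium with $\epsilon$ small, each of them is displayed with positive probability and has $s_a-w_a$ bounded away from zero.

None of them is tied with another seller, since a tiny raise would then gain a fixed amount. They therefore fill the menu with distinct bids. The highest bid is within $O(\epsilon)$ of the second highest, or its owner would lower it. The second seller then gains a fixed amount by overtaking, which is a contradiction. ∎

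**Proof of Corollary 3.** Theorem 2 gives $\rho^*\le(1+\gamma)^3H^{2^M-2}\le(e/\gamma)^{2^{M+1}}$. Together with part 3 of Theorem 1, this proves the first claim. The other claims follow from part 2 of Theorem 1 and (5), since $L$ and $(1+\gamma)^{3/2}H$ both equal $e/\gamma+O(1)$. ∎

**Proof of Corollary 4.** Let $W$ be the value of $z_1$ in (C.1). Keep $z_2,\dots,z_M$, and take any $z_1\ge W$. This only decreases $x_1$ and the upper bound on $T_2$ from Lemma 2. So (C.2) and (C.3) remain valid, apart from the upper bound on $X_1$. Steps 2–4 and 6 above then apply unchanged.

By (C.4) and Step 4, every seller $a\ge2$ has $m_a<W$ when costs are small. In the OS game, seller 1 is therefore sure to be first with the bid $W$, and any higher bid is strictly dominated. With all bids at most $W$, the OS revenue is at most
$$\frac{W}{e(1-\tilde\gamma)}\le W.$$
At the constructed OP equilibria, the revenue is $v_1\ge z_1/e$. Taking $z_1>\max\{1,eK\}\,W$ completes the proof. ∎
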